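Claude

*Autonomous unpublished manuscript*

Statistics

# Merging information for projection density estimation when the tilt is unknown

**Abstract**

We estimate one of $m$ densities on $[0,1]^p$ that are exponential tilts of each other along an *unknown* $d$-dimensional function $q$. The log-density and $q$ lie in sufficiently large Hölder balls of orders $0<s\le\sigma$, the function $q$ is nondegenerate, and the tilt parameters are bounded and well spread. For sample sizes subject only to a balance condition, we determine the minimax mean integrated squared error up to a logarithmic factor on its parametric term. A data-driven projection estimator attains it without knowing $s$ or $\sigma$. There is a threshold at $d+1$ observations per auxiliary sample. From this size on, ignorance of $q$ costs at most that logarithmic factor, although the auxiliary samples need not identify $q$. For sizes between $2$ and $d$, a new rate appears, with exponent $2\sigma/(4\sigma+p)$.

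**Résumé**

**Estimation d'une densité par projection et fusion d'échantillons lorsque la pondération est inconnue.** Sous des hypothèses de régularité, de non-dégénérescence et d'équilibre, nous déterminons le risque minimax dans un modèle à rapport de densités dont la fonction de base est inconnue, à un facteur logarithmique près sur le terme paramétrique.

## Version française abrégée

Dans le modèle (1), la fonction $q$ n'est pas spécifiée et les échantillons auxiliaires peuvent être très petits. Sous les hypothèses (H1)–(H3), le Théorème 4.1 majore le risque d'un estimateur par projection dont la base est construite à partir des données. Le Théorème 4.2 fournit la minoration correspondante sous une condition d'équilibre. Trois régimes apparaissent, selon que les échantillons auxiliaires contiennent une observation, de $2$ à $d$ observations, ou davantage (Corollaire 4.3).

## 1. Introduction

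Consider $m$ independent samples in $\mathcal X=[0,1]^p$. The $i$th consists of $n_i$ independent observations with Lebesgue density $g_i$, and $n=\sum_i n_i$. The densities follow the density ratio model

$$g_i(x)=\exp\{\theta_i^\top q(x)-b_i\}\,g_m(x),\qquad i=1,\dots,m, \tag{1}$$

where $q:\mathcal X\to\mathbb R^d$, $\theta_m=0$, and the $b_i$ are normalizing constants. We wish to estimate $g_m$, and call the other samples auxiliary.

When the form of the weights is known and $m$ is fixed, all $n$ observations can be used. Kernel estimators were given in [6,9], and Aubin and Leoni-Aubin [2] obtained a projection estimator with variance of order $k/n$ in dimension $k$. A large auxiliary sample can even give parametric efficiency to a small one [20]. These gains rest on a correct choice of $q$, and a wrong choice creates bias [10].

Several authors therefore learn $q$ from the data [8,13,19]. Ref. [19] proves consistency for fixed $m$ and proportional sample sizes. Ref. [13] obtains rates when both the number and the sizes of the training samples diverge. For bounded sizes, [14] proves identifiability of a closely related latent model from three observations. It requires the analogue of $q$ to be an open map, which excludes $q(x)=(x,x^2)$, and it gives no rates. Classification with few observations per task is studied in [1]. We know of no published minimax result for (1) with unknown $q$ and small samples.

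Our aim is to find how much information can be merged when only the dimension $d$ is given. Call an auxiliary sample *short* if $2\le n_i\le d$ and *long* if $n_i\ge d+1$. Let $M$ and $N$ be the numbers of observations in the short and in the long samples, and put

$$n_*=n_m+N+M^{\frac{2\sigma+p}{4\sigma+p}},\qquad \rho=n^{-\frac{2s}{2s+p}}+n_*^{-\frac{2\sigma}{2\sigma+p}}, \tag{2}$$

where $s\le\sigma$ are the orders of smoothness of $\log g_m$ and $q$. Under (H1)–(H3) below and the conditions of Theorem 4.2, the minimax risk has order $\rho+1/n_m$, up to a power of $\log n_m$ on the last term. The first term of $\rho$ is the rate for $n$ direct observations of $g_m$. The second is the price of not knowing $q$. In it, long samples count in full, short samples count with a reduced exponent, and singletons do not count.

Section 2 extracts from the auxiliary samples an analytic image of $q$. Section 3 builds a projection basis from this image. Section 4 contains the upper and lower bounds, and Section 5 some open questions.

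## 2. Inference in a density ratio model with unknown tilt

Fix $0<s\le\sigma$ and $B\ge1$. Let $C^\beta(B)$ be the set of functions on $\mathcal X$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, those of highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. We assume:

- **(H1)** $\log g_m\in C^s(B)$, each component of $q$ is in $C^\sigma(B)$, and $|\theta_i|\le B$.
- **(H2)** $\operatorname{Cov}q(U)\succeq B^{-1}I$ for $U$ uniform on $\mathcal X$.
- **(H3)** In each of the two groups (short, long) that is nonempty, the $\theta_i$, weighted proportionally to $n_i$, have covariance matrix $\succeq B^{-1}I$.

The $\theta_i$ are not random. Condition (H3) is a form of the task diversity condition of [15]. Constants $c,C>0$ depend only on $(p,d,s,\sigma,B)$. We write $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of a matrix. We suppose $n_m\ge3$ and set $D=\lceil\log n_m\rceil$ and $T=[-B,B]^d$. By (H1), $q(\mathcal X)\subset T$, $|b_i|\le C$ and $c\le g_i\le C$.

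A *chart* is a map $\Psi:T\to\mathbb R^J$, with $J\le C$, that extends holomorphically and with modulus at most $C$ to the complex $c$-neighbourhood of $T$, and satisfies

$$|\Psi(t)-\Psi(t')|\ge c\,|t-t'|,\qquad t,t'\in T. \tag{3}$$

We shall estimate $h=\Psi\circ q$ for some chart $\Psi$, which stays unknown. The components of $h$ lie in $C^\sigma(C)$.

Our charts come from sums

$$F(t)=\sum_i\pi_ia_ie^{\theta_i^\top t},\qquad \pi_i\ge0,\quad\sum_i\pi_i=1,\quad c\le a_i\le C. \tag{4}$$

On the complex $1/B$-neighbourhood of $T$, each exponential has argument in $[-1,1]$. Hence $\operatorname{Re}F\ge c$ there, and $F$, $1/F$ and $\nabla F/F$ are holomorphic and bounded. Suppose also that the $\pi_i$ are at least $c$ times the weights of a group in (H3). Then

$$cI\preceq\nabla^2\log F\preceq CI\quad\text{on }(d+1)T. \tag{5}$$

Indeed, this Hessian is the covariance of the $\theta_i$ under weights that are at least $c\pi_i$.

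Let $V_{j,r}$ be the space of piecewise polynomials of degree at most $r$ on the $k=2^{jp}$ dyadic cubes of side $2^{-j}$. Let $e(x)$ be the vector of an orthonormal basis, made of subvectors $e_Q(x)$ supported on the cubes $Q$. In all proofs $r=\lceil\sigma\rceil$. Then $\dim V_{j,r}\le Ck$ and $|e(x)|\le C\sqrt k$. For $\beta\in\{s,\sigma\}$, every function in $C^\beta(C)$ is uniformly within $Ck^{-\beta/p}$ of $V_{j,r}$.

Given a density $c\le\varphi\le C$ and a component $h_l$ of $h$, put $\Gamma=\int ee^\top\varphi$ and $y_l=\int e\,h_l\varphi$. Then $\Gamma\succeq c_0I$ for a constant $c_0>0$, and $e^\top\Gamma^{-1}y_l$ is the $L^2(\varphi)$ projection of $h_l$ on $V_{j,r}$. Thus

$$\|e^\top\Gamma^{-1}y_l-h_l\|\le Ck^{-\sigma/p}. \tag{6}$$

If $\|\hat\Gamma-\Gamma\|\le c_0/2$, then for all $y,\hat y$,

$$|\hat\Gamma^{-1}\hat y-\Gamma^{-1}y|\le C\big(|\hat y-y|+|y|\,\|\hat\Gamma-\Gamma\|\big). \tag{7}$$

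The same inequality holds for each diagonal block $\Gamma_Q$.

### 2.1. Long samples

For $z=(z_1,\dots,z_d)\in\mathcal X^d$, let $S(z)=q(z_1)+\dots+q(z_d)$. The next lemma explains why $d+1$ observations suffice. Its covering argument is a quantitative form of one used for sums of continua in [3].

**Lemma 2.1.** *Under (H1)–(H2), for every unit vector $v\in\mathbb R^d$ there are $z,z'\in\mathcal X^d$ and $\lambda\ge c$ with $S(z)-S(z')=\lambda v$.*

**Proof.** Let $U_0,\dots,U_d$ be independent and uniform on $\mathcal X$. Andréief's identity, applied to $(1,q)$, gives

$$\mathbb E\det\big(q(U_1)-q(U_0),\dots,q(U_d)-q(U_0)\big)^2=(d+1)!\,\det\operatorname{Cov}q(U).$$

So there are $x_0,\dots,x_d$ such that the matrix $W$ with columns $w_l=q(x_l)-q(x_0)$ has $|\det W|\ge B^{-d/2}$.

Put $\gamma_l(u)=q(x_0+u(x_l-x_0))$ on $[0,1]$, and extend it continuously to $\mathbb R$ by $\gamma_l(u+1)=\gamma_l(u)+w_l$. Then

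$$\Phi(u):=\sum_{l=1}^d\gamma_l(u_l)=Wu+R(u),\qquad u\in\mathbb R^d,$$

with $R$ continuous and bounded. For any $y$, the map $u\mapsto W^{-1}(y-R(u))$ has a fixed point by Brouwer's theorem. Hence $\Phi$ is onto.

It follows that the translates of $\Phi([0,1]^d)\subset S(\mathcal X^d)$ by the lattice $W\mathbb Z^d$ cover $\mathbb R^d$. The compact set $S(\mathcal X^d)\subset dT$ therefore has volume at least $|\det W|$. By Fubini's theorem, some line parallel to $v$ meets it in a set of length at least $c$. □

Cut each long sample into $\lfloor n_i/(d+1)\rfloor$ disjoint blocks $(X_b,Z_b)\in\mathcal X\times\mathcal X^d$. This gives $N'\asymp N$ independent blocks. Partition $\mathcal X^d$ into $J=L^{pd}$ cubes $A_1,\dots,A_J$ of side $1/L$. Let $\hat h_l$ be the least squares regression of $\mathbf 1\{Z_b\in A_l\}$ on $X_b$ in $V_{j,r}$, taken of minimal norm and then clipped to $[0,1]$. Write $\hat h^{j,r,L}=(\hat h_1,\dots,\hat h_J)$. Obtaining features by predicting one conditionally independent view from another is a known device; see [12].

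**Proposition 2.2.** *Assume (H1)–(H3) and $N>0$. There are an integer constant $L_0$ and a chart $\Psi$ such that, for $r=\lceil\sigma\rceil$ and all $j$,*

$$\mathbb E\|\hat h^{j,r,L_0}-\Psi\circ q\|^2\le C\big(k^{-2\sigma/p}+k/N\big).$$

**Proof.** *Step 1: the chart.* Let $\pi_i\ge n_i/(2N)$ be the proportion of blocks coming from the long sample $i$. Put $f(t)=\log\sum_i\pi_ie^{\theta_i^\top t-(d+1)b_i}$, which satisfies (5). The average density of the blocks is

$$g_m(x)\,g_m^{\otimes d}(z)\exp f\big(q(x)+S(z)\big).$$

Under this density, the probability of $Z\in A_l$ given $X=x$ is $h_l(x)=\Psi_l(q(x))$, where

$$\Psi_l(t)=\frac{\int_{A_l}e^{f(t+S(z))}g_m^{\otimes d}(z)\,dz}{\int_{\mathcal X^d}e^{f(t+S(z))}g_m^{\otimes d}(z)\,dz}.$$

For a constant $L$, this is a ratio of two sums (4). So only (3) needs proof. The argument is a quantitative version of [14, Lemma 4], with Lemma 2.1 replacing openness.

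Write $t-t'=\delta v$ with $\delta>0$ and $|v|=1$, and let $\Delta(u)=f(t+u)-f(t'+u)$. By (5), on $dT$ we have $|\nabla\Delta|\le C\delta$ and $v^\top\nabla\Delta\ge c\delta$. For the points $z,z'$ of Lemma 2.1, this gives

$$\Delta(S(z))-\Delta(S(z'))\ge c\delta.$$

On each cube of the partition, $\Delta\circ S$ oscillates by at most $C\delta L^{-\min(\sigma,1)}$. Let $z\in A_l$ and $z'\in A_{l'}$. The denominators cancel in the following difference, so

$$\log\frac{\Psi_l(t)}{\Psi_l(t')}-\log\frac{\Psi_{l'}(t)}{\Psi_{l'}(t')}\ge c\delta-C\delta L^{-\min(\sigma,1)}.$$

Fix $L=L_0$ so that the right side is at least $c\delta/2$. All components of $\Psi$ are at least $cL_0^{-pd}$ on $T$, and (3) follows.

*Step 2: the regression.* Let $\varphi$ be the average density of the $X_b$. Fix $l$ and a dyadic cube $Q$. The normal equations on $Q$ involve

$$\hat\Gamma_Q=\frac1{N'}\sum_be_Q(X_b)e_Q(X_b)^\top,\qquad \hat y_Q=\frac1{N'}\sum_be_Q(X_b)\mathbf 1\{Z_b\in A_l\}.$$

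Their means are the blocks $\Gamma_Q$ and $y_Q$ of $\Gamma$ and $y_l$. We have $|y_Q|^2\le C/k$ and, by independence,

$$\mathbb E\|\hat\Gamma_Q-\Gamma_Q\|^2\le Ck/N,\qquad \mathbb E|\hat y_Q-y_Q|^2\le C/N.$$

We claim that

$$\int_Q(\hat h_l-h_l)^2\le2\int_Q(e^\top\Gamma^{-1}y_l-h_l)^2+C|\hat y_Q-y_Q|^2+\frac Ck\|\hat\Gamma_Q-\Gamma_Q\|^2.$$

If $\|\hat\Gamma_Q-\Gamma_Q\|\le c_0/2$, this follows from (7), since clipping reduces the error. Otherwise it holds because the left side is at most $1/k$. Sum over $Q$ and $l$, take expectations, and use (6). □

### 2.2. Short samples

For short samples we use principal components of the densities [11], computed from pairs of observations as in [18]. Let $(X_i,X_i')$ be the first two observations in each of the $M'\asymp M$ short samples. Define

$$\hat\Gamma=\frac1{M'}\sum_ie(X_i)e(X_i)^\top,\qquad \hat K=\text{the symmetric part of }\frac1{M'}\sum_ie(X_i)e(X_i')^\top.$$

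Let $\hat{\mathcal U}$ be spanned by eigenvectors for the $D^d$ largest eigenvalues of $\hat K$, or be the whole space if its dimension is smaller. Take a $1/n_m$-net of the ball of radius $D$ in $\hat{\mathcal U}$ that contains $0$ and has at most $(3Dn_m)^{D^d}$ points. Let $\mathcal H_{j,r}$ be the finite set of maps

$$\hat h=\big(e^\top\hat\Gamma^+\hat y_1,\dots,e^\top\hat\Gamma^+\hat y_d\big),$$

where the $\hat y_l$ range over the net and $+$ denotes the pseudo-inverse.

**Proposition 2.3.** *Assume (H1), (H3), $M>0$ and $n_m\ge C$. There is a chart $\Psi$ such that, for $r=\lceil\sigma\rceil$ and $k\le M^{p/(4\sigma+p)}$,*

$$\mathbb E\min_{\hat h\in\mathcal H_{j,r}}\|\hat h-\Psi\circ q\|^2\le C\big(k^{-2\sigma/p}+\sqrt{k/M}+1/n_m\big).$$

**Proof.** All sums run over the short samples.

*Step 1: a deterministic bound.* Let $F(t)=M'^{-1}\sum_ie^{\theta_i^\top t-b_i}$. By (5), $\Psi=\nabla F/F$ is a chart. With $\varphi=M'^{-1}\sum_ig_i$ and $h=\Psi\circ q$, we have $\varphi h=M'^{-1}\sum_i\theta_ig_i$. Putting $u_i=\int e\,g_i$, we obtain

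$$\mathbb E\hat\Gamma=\Gamma,\qquad \mathbb E\hat K=K:=\frac1{M'}\sum_iu_iu_i^\top,\qquad y_l=\frac1{M'}\sum_i\theta_{il}u_i.$$

By Taylor's formula for the exponential, each $g_i$ is within $Ce^{-D}$ of the space $\{g_mP(q):\deg P<D\}$. This space has dimension at most $D^d$. So all eigenvalues of $K$ after the first $D^d$ are at most $C/n_m$.

Let $\zeta=\|\hat K-K\|$. For a unit vector $v\perp\hat{\mathcal U}$, the inequalities of Cauchy–Schwarz and Weyl give

$$(v^\top y_l)^2\le B^2\,v^\top Kv\le B^2(2\zeta+C/n_m).$$

Also $|y_l|\le C\le D$. The net therefore contains a point with $|\hat y_l-y_l|^2\le C(\zeta+1/n_m)$.

If $\|\hat\Gamma-\Gamma\|\le c_0/2$, apply (6) and (7) to these points. Otherwise take $\hat h=0$, whose error is bounded. In both cases,

$$\min_{\hat h}\|\hat h-h\|^2\le C\big(k^{-2\sigma/p}+\zeta+\|\hat\Gamma-\Gamma\|^2+1/n_m\big). \tag{8}$$

*Step 2: the deviations.* Put $a=k\log(2k)/M$. The restriction on $k$ gives $a\le C\sqrt{k/M}\le C$. The matrix $\hat\Gamma$ is block diagonal, with $k$ blocks of bounded size. Its entries are averages of independent variables with size and variance at most $Ck$. Bernstein's inequality and a union bound give

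$$\mathbb E\|\hat\Gamma-\Gamma\|^2\le C(a+a^2)\le C\sqrt{k/M}.$$

For $\zeta$ we use [4, Theorem 3.1]: a $k\times k$ matrix with independent centred Gaussian entries of variances $v_{QQ'}$ has expected norm at most an absolute constant times

$$\max_Q\Big(\sum_{Q'}v_{QQ'}\Big)^{1/2}+\max_{Q'}\Big(\sum_Qv_{QQ'}\Big)^{1/2}+\Big(\log(2k)\max_{Q,Q'}v_{QQ'}\Big)^{1/2}.$$

Fixing the index of the basis function within each cube splits $M'^{-1}\sum_ie(X_i)e(X_i')^\top$ into boundedly many $k\times k$ submatrices. Each has the form $(k/M')\sum_i\xi_iE_i$. Here $|\xi_i|\le C$, and $E_i$ is the matrix unit indexed by the cubes containing $X_i$ and $X_i'$.

By symmetrization, the expected deviation of this submatrix from its mean is at most $C(k/M')\,\mathbb E\|\sum_i\gamma_i\xi_iE_i\|$, where the $\gamma_i$ are independent standard normal variables. Given the data, the last matrix has independent Gaussian entries, and $v_{QQ'}$ is at most $C$ times the number of pairs in $Q\times Q'$.

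These counts have means at most $CM/k^2$, and their row and column sums have means at most $CM/k$. A sum $Y$ of independent Bernoulli variables satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. So the maximum of $R$ such sums with means at most $\mu$ has expectation at most $2\mu+\log R$. Consequently

$$\mathbb E\zeta\le C\frac kM\Big(\sqrt{M/k}+\log(2k)\Big)\le C\sqrt{k/M}.$$

Taking expectations in (8) finishes the proof. □

## 3. New projection density estimators

Let $E\subset L^2(\mathcal X)$ have a finite orthonormal basis $(\psi_l)$, and let $Y_1,\dots,Y_{n'}$ be independent with average density $\varphi$. The projection estimator [5] is $\hat\varphi_E=\sum_l\{n'^{-1}\sum_i\psi_l(Y_i)\}\psi_l$. It satisfies

$$\mathbb E\|\hat\varphi_E-\varphi\|^2\le\operatorname{dist}(\varphi,E)^2+\|\varphi\|_\infty\frac{\dim E}{n'}. \tag{9}$$

Let $\mathcal P_D^J$ consist of the functions on $\mathbb R^J$ that vanish outside $[-D,D)^J$ and are polynomials of degree less than $D$ on each cube of the grid of side $1/D$. Its dimension is at most $(2D^3)^J$.

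Split the $m$th sample into three parts of sizes at least $\lfloor n_m/3\rfloor$. The auxiliary samples and the first part form the *first-stage data*. Below, $j,j',r$ range over $\{0,\dots,D^2\}$ and $L$ over $\{1,\dots,D^2\}$.

1. Pool the first-stage data and compute their projection estimators $\tilde g$ on the spaces $V_{j',r}$.

2. For each $\tilde g$, form the spaces
$$\tilde g\,V_{j,r}\qquad\text{and}\qquad E(\tilde g,\hat h)=\{\tilde g\cdot(P\circ\hat h):P\in\mathcal P_D^J\}. \tag{10}$$
Here $\hat h$ is any $\hat h^{j,r,L}$ (if $N>0$) or any element of a set $\mathcal H_{j,r}$ (if $M>0$), and $J$ is its number of components.

3. From the second part, compute the projection estimator on each space (10), and clip it to $[0,D]$. Call the resulting list $\mathcal N$.

4. Let $\hat g_m$ minimize $\|u\|^2-2\,\mathbb P_3u$ over $u\in\mathcal N$, where $\mathbb P_3$ is the empirical mean over the third part.

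The estimator depends only on the data and on $d$. Multiplying a nonparametric pilot by a low-dimensional correction is in the spirit of [7]. The next lemma shows that the corrections in (10) are rich enough, whatever the chart.

Let $\bar g$ be the average density of the first-stage data. Then $\bar g=g_mF(q)$ for a sum $F$ of the form (4). Hence $\bar g\in C^s(C)$ and

$$g_m=\bar g\,G(q),\qquad G=1/F. \tag{11}$$

**Lemma 3.1.** *Assume (H1) and $n_m\ge C$. For every chart $\Psi$, every $\tilde g\in L^2$ and every measurable $\hat h:\mathcal X\to\mathbb R^J$,*

$$\operatorname{dist}\big(g_m,E(\tilde g,\hat h)\big)\le C\big(\|\tilde g-\bar g\|+\|\hat h-\Psi\circ q\|+1/n_m\big).$$

**Proof.** Fix $t_0\in T$. By (3), the derivative $\Psi'(t_0)$ has a left inverse $H$ with $\|H\|\le C$. Put $\Theta(t)=H\{\Psi(t)-\Psi(t_0)\}$. By Cauchy's estimates, $\|\Theta'-I\|\le1/2$ on a complex ball of constant radius $c_1$ about $t_0$, on which $G$ is also holomorphic and bounded. So $\Theta$ is injective on this ball and has a holomorphic inverse on the ball of radius $c_1/2$ about $0$.

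For a small constant $c_2$, the function

$$\Lambda(y)=G\big(\Theta^{-1}(H\{y-\Psi(t_0)\})\big)$$

is therefore holomorphic and bounded by $C$ on $|y-\Psi(t_0)|<c_2$. If $t\in T$ and $\Psi(t)$ lies in this ball, then (3) gives $|t-t_0|<c_1$, and hence $\Lambda(\Psi(t))=G(t)$.

Put $c_3=c_2/12$. For $n_m\ge C$, the grid cubes have diameter at most $c_3$ and cover the closed $c_3$-neighbourhood of $\Psi(T)$. We now define $P\in\mathcal P^J_D$. On a cube within distance $c_3$ of some $\Psi(t_0)$, choose one such $t_0$, and let $P$ be the real part of the Taylor polynomial of degree $D-1$ of $\Lambda$ at $\Psi(t_0)$. Cauchy's estimates on complex lines bound the Taylor error on that cube by $C6^{-D}$. On the other cubes let $P=0$.

Then $|P|\le C$, and

$$|P(y)-G(t)|\le C\big(|y-\Psi(t)|+1/n_m\big),\qquad y\in\mathbb R^J,\ t\in T.$$

For $|y-\Psi(t)|\le c_3$, this holds because $\Lambda$ is Lipschitz on the ball of radius $c_2/4$. For larger distances it holds by boundedness. The lemma now follows from

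$$\tilde g\,P(\hat h)-g_m=(\tilde g-\bar g)P(\hat h)+\bar g\,\{P(\hat h)-G(q)\}.\qquad\square$$

## 4. Asymptotic results

The bounds below are uniform in $m,n_1,\dots,n_m$. Recall $\rho$ from (2).

**Theorem 4.1.** *Under (H1)–(H3), with $0<s\le\sigma$ and $n_m\ge3$, there are $C$ and $\kappa$, depending only on $(p,d,s,\sigma,B)$, such that*

$$\mathbb E\|\hat g_m-g_m\|^2\le C\Big(\rho+\frac{(\log n_m)^\kappa}{n_m}\Big).$$

**Proof.** For bounded $n_m$ the loss is bounded. So we may suppose $n_m$ large enough for the preceding results, and $D\ge\max(e^B,L_0,\lceil\sigma\rceil)$. Clipping then reduces the loss.

*Selection.* Condition on everything except the third part, and let $u^*$ be an element of $\mathcal N$ closest to $g_m$. With $Z(u)=\mathbb P_3u-\int ug_m$, the definition of $\hat g_m$ gives

$$\|\hat g_m-g_m\|^2\le\|u^*-g_m\|^2+2Z(\hat g_m-u^*).$$

By Bernstein's inequality, with probability at least $1-e^{-x}$, every $u\in\mathcal N$ satisfies

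$$2Z(u-u^*)\le\tfrac14\|u-u^*\|^2+CD(\log|\mathcal N|+x)/n_m.$$

We have $\log|\mathcal N|\le CD^{d+1}$. Rearranging and integrating over $x$ yields

$$\mathbb E\|\hat g_m-g_m\|^2\le3\,\mathbb E\min_{u\in\mathcal N}\|u-g_m\|^2+CD^{d+2}/n_m. \tag{12}$$

*Three candidates.* By "resolution $k_0$" we mean the largest $j\le D^2$ with $k=2^{jp}\le k_0$. For $\beta\in\{s,\sigma\}$ it satisfies $k^{-2\beta/p}\le C(k_0^{-2\beta/p}+1/n_m)$. Take $\tilde g$ at resolution $n^{p/(2s+p)}$. By (9),

$$\mathbb E\|\tilde g-\bar g\|^2\le C\big(n^{-2s/(2s+p)}+1/n_m\big).$$

We now apply (9) to the second part, conditionally on the first-stage data, for three spaces.

(a) Take $\tilde gV_{j,r}$ at resolution $n_m^{p/(2\sigma+p)}$. Since $G\circ q\in C^\sigma(C)$, (11) shows that its distance from $g_m$ is at most $C(\|\tilde g-\bar g\|+k^{-\sigma/p})$. Its dimension is at most $Ck$.

(b) If $N>0$, take $E(\tilde g,\hat h^{j,r,L_0})$ at resolution $N^{p/(2\sigma+p)}$, and use Lemma 3.1 and Proposition 2.2.

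(c) If $M>0$, take $E(\tilde g,\hat h)$, where $\hat h$ attains the minimum in Proposition 2.3 at resolution $M^{p/(4\sigma+p)}$, and use Lemma 3.1. This choice of $\hat h$ does not involve the second part.

In (b) and (c) the dimension is at most $CD^\kappa$, for a constant $\kappa\ge d+2$. Each of the three risks is thus at most $C\{n^{-2s/(2s+p)}+D^\kappa/n_m+\epsilon\}$, with respectively

$$\epsilon=n_m^{-\frac{2\sigma}{2\sigma+p}},\qquad \epsilon=N^{-\frac{2\sigma}{2\sigma+p}},\qquad \epsilon=M^{-\frac{2\sigma}{4\sigma+p}}.$$

The smallest available value is at most $Cn_*^{-2\sigma/(2\sigma+p)}$, and (12) concludes the proof. □

If (H3) fails for one group, the same proof gives the bound with that group's count replaced by $0$ in $n_*$. Moreover, the choice $j'=r=0$ gives $\tilde g=1$, so $\mathcal N$ contains the classical projection estimators. By (12), the risk is $O(n_m^{-2s/(2s+p)})$ whenever $\log g_m\in C^s(B)$, even if (1) is false.

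Call the design *balanced* if each nonempty group (short, long) can be divided into $d+1$ sets of samples, each holding at least a fraction $1/(2d+2)$ of the group's observations. Any $d+1$ or more samples of equal size have this property. Let $\mathcal R$ be the infimum, over all estimators $\hat g$, of the supremum of $\mathbb E\|\hat g-g_m\|^2$ under (H1)–(H3).

**Theorem 4.2.** *Let $0<s\le\sigma$ and $B\ge B_0(p,d,s,\sigma)$. For every balanced design,*

$$\mathcal R\ge c\,(\rho+1/n_m).$$

**Proof.** We use the standard construction of [16, Chapter 2]. Let $\beta\in\{s,\sigma\}$, let $\eta>0$ be small, and let $R\ge C$ be an integer. Disjoint bumps and the Varshamov–Gilbert bound give at least $\max(16,e^{cR^p})$ functions $u\in C^\beta(C\eta)$ such that

$$\int u=0,\qquad\|u\|_\infty\le C\eta R^{-\beta},\qquad\|u-u'\|\ge c\eta R^{-\beta}\quad(u\ne u').$$

Suppose that the data have law $P_u$ with $g_m=1+u$, and that

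$$\mathrm{KL}(P_u,P_0)\le C\eta^2R^p. \tag{13}$$

For a small constant $\eta$, Fano's inequality shows that every estimator has, for some $u$, squared error at least $cR^{-2\beta}$ with $P_u$-probability at least $1/2$.

Let $\xi(x)$ be the first coordinate of $x$ minus $1/2$. For $l=0,\dots,d$, put

$$\phi_l=1+\frac ld\,\xi,\qquad\alpha_l=(-1)^l\binom dl.$$

The $\phi_l$ are densities with values in $[1/2,3/2]$. Since a $d$th finite difference kills polynomials of lower degree,

$$\sum_{l=0}^d\alpha_lP(l)=0\qquad\text{whenever }\deg P<d. \tag{14}$$

*The term $n_*^{-2\sigma/(2\sigma+p)}$.* Take $\beta=\sigma$, and set

$$g_m=1+u,\qquad q_l=\log\frac{\phi_l+\alpha_lu}{1+u},\quad l=1,\dots,d.$$

Give each auxiliary sample a label $l\in\{0,\dots,d\}$ and the density $\phi_l+\alpha_lu$. This is model (1), with $\theta_i=0$ for label $0$ and $\theta_i$ the $l$th coordinate vector otherwise.

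The functions $1,\log\phi_1,\dots,\log\phi_d$ are linearly independent, because the derivatives of the $\log\phi_l$ are rational functions with distinct poles. So (H1) and (H2) hold for small $\eta$ and large $B_0$. Call a labelling *good* if every label holds a fraction at least $1/(2d+2)$ of the observations in each nonempty group. Good labellings satisfy (H3) for large $B_0$.

Fix such labels for the long samples. Label the singletons and the short samples independently and uniformly at random. The share of a given label among the short samples has mean $1/(d+1)$ and variance at most $d/M$. So the labelling is good with probability at least $3/4$ when $M\ge M_0(d)$. When $M<M_0$, fix good labels for the short samples too. They then contribute at most $C\|u\|^2$ to the divergence.

Let $P_u$ be the resulting law of the data. A randomly labelled sample of size $\nu\le d$ has density

$$\frac1{d+1}\sum_{l=0}^d\prod_{a=1}^\nu\{\phi_l(x_a)+\alpha_lu(x_a)\}.$$

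The terms linear in $u$ vanish by (14), because $\prod_{a'\ne a}\phi_l(x_{a'})$ has degree at most $\nu-1<d$ in $l$. Thus the law of a singleton does not depend on $u$. For a short sample, the density moves by at most $C\|u\|^2$ in $L^2$. Bounding each divergence by the $\chi^2$ divergence, we get

$$\mathrm{KL}(P_u,P_0)\le C\big\{(n_m+N)\|u\|^2+M\|u\|^4\big\}.$$

Choose $R=\lceil Cn_*^{1/(2\sigma+p)}\rceil$. Then $R^{2\sigma+p}\ge n_m+N$ and $R^{4\sigma+p}\ge M$, so (13) holds. Labellings that are not good have probability at most $1/4$. Hence, for some $u$ and some fixed good labelling, the squared error is at least $cn_*^{-2\sigma/(2\sigma+p)}$ with probability at least $1/4$.

*The term $n^{-2s/(2s+p)}$.* Fix a good labelling and $q_l=\log\phi_l$. Take $\beta=s$ and $g_m=1+u$, so that label $l$ has density proportional to $\phi_l(1+u)$. Then $\mathrm{KL}(P_u,P_0)\le Cn\|u\|^2$, and (13) holds with $R=\lceil Cn^{1/(2s+p)}\rceil$.

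*The term $1/n_m$.* Keep this $q$ and this labelling, and let the auxiliary densities be the $\phi_l$. Compare $g_m=1$ with $g_m\propto\exp(q_1/\sqrt{n_m})$. The auxiliary parameters $\theta_i$ differ by a common translation, so (H3) holds in both cases. The two laws of the data have bounded divergence, and the two targets are at distance at least $c/\sqrt{n_m}$. The two-point bound [16, Theorem 2.2] gives $\mathcal R\ge c/n_m$. □

The last two constructions keep $q$ fixed. Conversely, if $q$ is known, (9) and Lemma 3.1 with $\hat h=q$ give the upper bound without the term in $n_*$. This is the sense in which that term is the price of an unknown tilt.

**Corollary 4.3.** *Let $\sigma=s$, $B\ge B_0$, $m\ge d+2$, $n_m\ge3$ and $n_1=\dots=n_{m-1}=\nu$. Then*

$$c\,(\rho_\nu+1/n_m)\le\mathcal R\le C\big(\rho_\nu+(\log n_m)^\kappa/n_m\big),$$

*where*

(i) $\rho_\nu=n_m^{-2s/(2s+p)}$ *if* $\nu=1$;

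(ii) $\rho_\nu=\min\{n_m^{-2s/(2s+p)},\,m^{-2s/(4s+p)}\}$ *if* $2\le\nu\le d$;

(iii) $\rho_\nu=n^{-2s/(2s+p)}$ *if* $\nu\ge d+1$.

**Proof.** The design is balanced, and $n_*\le n$. In the three cases, $n_*$ is of order $n_m$, $n_m+m^{(2s+p)/(4s+p)}$ and $n$. □

For example, take $p=1$, $s=\sigma=2$, $d=2$ and $n_m\asymp m^{1/2}$. Singletons leave the risk at order $m^{-2/5}$. Pairs reduce it to order $m^{-4/9}$. Triples reduce it to $m^{-1/2}$, up to logarithms, which is the parametric rate for the target sample.

Case (iii) includes sizes at which the auxiliary samples do not identify the span of $(1,q)$. This follows from the usual construction for mixtures of grouped samples (see [17]). Draw the density $1+l\xi/(2d+1)$ with probability $4^{-d}\binom{2d+1}{l}$, where $l$ runs either over the even or over the odd integers in $[0,2d+1]$. Each scheme follows a model (1) of dimension $d$, and the two spans differ. Yet, by (14) with $2d+1$ in place of $d$, samples of size at most $2d$ have the same law under both. This is why Section 2 estimates only $\Psi\circ q$.

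## 5. Conclusions and perspectives

Under (H1)–(H3), the gain in rate from merging samples does not require knowledge of the tilt, nor even its identification from the auxiliary samples. With $d+1$ observations in each of them, the pooled rate $n^{-2s/(2s+p)}$ is attained up to a nearly parametric term in $n_m$. With $d$ or fewer, this is impossible in general. The estimator selects its basis and truncation from the data, in the direction suggested at the end of [2].

The bounds match up to constants whenever $\rho\ge(\log n_m)^\kappa/n_m$. We have not determined which logarithmic factor, if any, is needed in the remaining range. Each candidate built from long samples requires only regressions and projections, whereas the treatment of short samples searches a net, and a fast algorithm with the same risk would be useful. Unbounded supports, and tilts whose covariance degenerates as $m$ grows, are not covered here.
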